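# How Strong Must Instruments Be for Stochastic 2SLS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline two-stage least squares (2SLS) is asymptotically normal as soon as the concentration parameter $\mu_n^2$ diverges. We show that its stochastic approximation, S2SLS, needs much stronger instruments. With learning rate $\gamma_0t^{-a}$ and at least three instruments, we derive its limiting distribution along every vanishing first stage. It is consistent if and only if $\mu_n^2\gg n^{1-a}/\log n$, and equivalent to 2SLS if and only if $\mu_n^{2-a}\gg n^{1-a}/\log n$. Below the first threshold it converges to a Cauchy law centered at the OLS limit. With one or two instruments and normal errors, it diverges faster than every power of $n$ whenever the first stage vanishes at a polynomial rate. A square-root version of the recursion matches 2SLS whenever $\mu_n^2\to\infty$, for any fixed number of instruments.

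## 1. Introduction

Stochastic approximation offers a way to estimate moment models from data streams. Chen, Lee, Liao, Seo, Shin and Song (2025, CLLSSS hereafter) introduced the stochastic 2SLS (S2SLS) and stochastic GMM estimators for instrumental variable (IV) regression. They proved first-order equivalence to the offline estimators when the first stage is fixed and of full rank. Later work covers nonlinear moments (Chen, Kim, Lee, Seo, Song and Zhong, 2026; Nguyen, 2026) and online GMM for time series (Leung, Shen, Chan and Shao, 2025). These limit theories also assume a fixed Jacobian of full rank.

In economics, however, a very large sample is often needed precisely because the first stage is small. Offline, this is harmless if the concentration parameter $\mu_n^2$ is large (Staiger and Stock, 1997; Hahn and Kuersteiner, 2002). There are signs that the online case is different. In the Angrist–Krueger application of CLLSSS, one pass gives $0.111$ while offline 2SLS gives $0.076$. Nguyen (2026) reports sensitivity to the first steps when parameters are weakly identified. CLLSSS name many weak instruments as a future topic, but a more basic question appears not to have been asked: *with a fixed number of instruments, does S2SLS work whenever 2SLS does?*

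In this paper, we answer it in the canonical model with one regressor and homoskedastic errors. We study the algorithm as proposed, without projection or truncation. Suppose the first-stage $R^2$ is of order $n^{-b}$ with $0<b<1$, so that offline 2SLS is consistent and asymptotically normal. For a learning rate $\gamma_0t^{-a}$, our results specialize as follows.

| | $b<\frac{a}{2-a}$ | $\frac{a}{2-a}<b<a$ | $a<b<1$ |
|---|---|---|---|
| S2SLS, three or more instruments | equivalent to 2SLS | consistent, slower rate, Cauchy limit | inconsistent, Cauchy limit around OLS |
| S2SLS, one or two instruments, under (A5) | diverges | diverges | diverges |
| Square-root S2SLS | equivalent to 2SLS | equivalent to 2SLS | equivalent to 2SLS |

Two mechanisms are at work. First, inverting a small Jacobian amplifies the multiplicative noise in the recursion. Second, the cumulative Jacobian is a random walk with almost no drift, and in one or two dimensions it keeps returning to the point where the preconditioner is singular.

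That multiplicative noise produces heavy tails goes back to Kesten (1973); for stochastic gradient descent, see Hodgkinson and Mahoney (2021) and Gürbüzbalaban, Şimşekli and Zhu (2021). Wang et al. (2021) obtain stable limits for averaged iterates when the noise has infinite variance, whereas our data have all moments. Stable limits are also known for time averages of a fixed affine recursion (Guivarc'h and Le Page, 2008) or a fixed diffusion (Fournier and Tardif, 2021; Béthencourt, 2021). Those results do not apply here, because our gains are random and the relevant tail index varies in time within $O(1/\log n)$ of one. We use an explicit approximate eigenfunction, in the spirit of the spectral method of Lebeau and Puel (2019).

Section 2 gives the limit theory for S2SLS, Section 3 the square-root algorithm, and Section 4 the consequences for inference. Section 5 lists what is not covered. Proofs are in the Appendix.

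**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle x\rangle=(1+x^2)^{1/2}$, $\mathrm i=\sqrt{-1}$, and $\mathbb W$ for a standard Wiener process. The history up to time $t$ is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Positive constants $c,C$ do not depend on $n$ or $t$. "W.p.a.1" means with probability approaching one.

## 2. Stochastic Approximation with a Small First Stage

### 2.1 Model

Let $x_t\in\mathbb R$ and $z_t\in\mathbb R^d$, with $d$ fixed, and
$$y_t=x_t\beta_*+u_t,\qquad x_t=z_t'\pi+v_t,\qquad \pi=\pi_n .$$
We normalize $\mathbb E[z_tz_t']=I$ and $\mathbb E[v_t^2]=1$. Put $r=\|\pi_n\|$, so that $\mu_n^2=nr^2$. Let $\hat\beta_n$ be offline 2SLS on observations $1,\dots,n$, and let $s_n=(\mathbb E u_t^2)^{1/2}/\mu_n$ be its asymptotic standard deviation. An estimator is *equivalent to 2SLS* if it differs from $\hat\beta_n$ by $o_P(s_n)$.

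### 2.2 S2SLS Algorithm

Index the initialization sample by $t=1-n_0,\dots,0$. For a positive semidefinite ridge matrix $Q_*$, define
$$S_t=\sum_{j\le t}z_jx_j,\qquad \Phi_t=\frac{S_t}{n_0+t},\qquad Q_t=\frac{Q_*+\sum_{j\le t}z_jz_j'}{n_0+t},\qquad W_t=Q_t^{-1}.$$
The algorithm of CLLSSS is
$$\beta_t=\beta_{t-1}-\gamma_t\,h_{t-1}'z_t(x_t\beta_{t-1}-y_t),\qquad h_t=\frac{W_t\Phi_t}{\Phi_t'W_t\Phi_t},\qquad \bar\beta_n=\frac1n\sum_{t=1}^n\beta_t. \tag{1}$$

### 2.3 Intuition Behind the Results

This subsection is heuristic. Write $u_t=\theta v_t+\sigma e_t$, with $e_t$ standardized and uncorrelated with $v_t$. Then $\beta_*+\theta$ is the limit of OLS when $r\to0$. Once $\Phi_t\approx\pi$, the variable $X=(\beta_t-\beta_*-\theta)/\sigma$ behaves, after a time change, like the diffusion
$$dX=-\tfrac{\epsilon}{2}(X+\theta/\sigma)\,ds+\langle X\rangle\,d\mathbb W,\qquad \epsilon=2r^2/\gamma_t .$$
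Its stationary law has tail index $1+\epsilon$, and is standard Cauchy at $\epsilon=0$. Thus, while $\gamma_t\gg r^2$, the iterates fluctuate around the OLS limit. Averaging does not reduce Cauchy fluctuations, and it starts to help only when $\epsilon$ exceeds the order $1/\log t$.

### 2.4 Asymptotic Properties

**Assumption.**

- **(A1)** The vectors $(z_t,u_t,v_t)$ are i.i.d., with a law that does not depend on $n$ and has all moments. Moreover, $\mathbb E[z_tz_t']=I$, $z_t\neq0$ a.s., and the law of $v_t$ given $z_t$ has no atoms.
- **(A2)** Given $z_t$, the errors have mean zero, $\mathbb E[v_t^2\mid z_t]=1$, $\mathbb E[u_tv_t\mid z_t]=\theta$ and $\mathbb E[u_t^2\mid z_t]=\theta^2+\sigma^2$, with $\sigma>0$.
- **(A3)** $n_0\ge1$ and $Q_*$ are fixed, $Q_0$ is a.s. invertible, and $\beta_0=O_P(1)$ is a function of the initialization sample.
- **(A4)** $\gamma_t=\gamma_0t^{-a}$, with fixed $\gamma_0>0$ and $a\in(1/2,1)$.
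- **(A5)** $(u_t,v_t)$ is normal and independent of $z_t$, and $\sup_{\|b\|=1}\mathbb P(|b'z_t|\le\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$.

The fixed tuning in (A3) and (A4) is that of the theory in CLLSSS. Condition (A5) is used only in Theorem 2.

Let $\mathcal C$ be Cauchy with location $\theta$ and scale $\sigma$. Define
$$M=\big\lceil(2\gamma_0/r^2)^{1/a}\big\rceil,\quad N=\min\{n,M\},\quad \lambda_n=\frac{2(1-a)\,\mu_n^2\log N}{n\gamma_n},\quad \omega_n=\int_0^1e^{-\lambda_ns^a}ds,$$
with $M=\infty$ if $r=0$.

**Theorem 1.** *Let (A1)–(A4) hold, let $d\ge3$, and let $\pi_n\to0$ at any rate.*

*(a) If $\mu_n^2/(n\gamma_n)$ is bounded, then $(\bar\beta_n-\beta_*)/\omega_n\overset{d}{\to}\mathcal C$.*

*(b) If $\mu_n^2/(n\gamma_n)\to\infty$, then*
$$\bar\beta_n=\hat\beta_n+\omega_n\mathcal C_n+o_P(s_n+\omega_n),\qquad \Big(\frac{\hat\beta_n-\beta_*}{s_n},\ \mathcal C_n\Big)\overset{d}{\to}(\mathcal Z,\mathcal C),$$
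*where $\mathcal Z$ is standard normal and independent of $\mathcal C$.*

Every sequence has a subsequence of type (a) or (b). Hence each limit law is normal, Cauchy, or a convolution of the two.

**Corollary 1.** *Under the conditions of Theorem 1:*

*(a) $\bar\beta_n$ is consistent if and only if $\mu_n^2\log n/n^{1-a}\to\infty$.*

*(b) When $\mu_n\to\infty$, $\bar\beta_n$ is equivalent to 2SLS if and only if $\mu_n^{2-a}\log n/n^{1-a}\to\infty$.*

*Remark 1.* If $\lambda_n\to0$, then $\bar\beta_n-\beta_*\overset{d}{\to}\mathcal C$. This is the limit law of the just-identified IV estimator with an irrelevant instrument (Phillips, 1989). Here it arises even when the first-stage $F$ statistic grows like a power of $n$.

*Remark 2.* For $a$ near $1/2$, the two thresholds for $\mu_n^2$ are about $n^{1/2}$ and $n^{2/3}$. No fixed cutoff for the $F$ statistic can therefore certify S2SLS.

The restriction $d\geq3$ cannot be dropped.

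**Theorem 2.** *Let (A1)–(A5) hold, let $d\in\{1,2\}$, and let $\pi_n\to0$.*

*(a) If $\log(1/r)/\log\log n\to\infty$, then $\mathbb P(|\bar\beta_n|>n^A)\to1$ for every $A>0$.*

*(b) If $r^2\ge(\log n)^{-a'}$ for some $a'<a$, then $\bar\beta_n$ is equivalent to 2SLS.*

So with one or two instruments, S2SLS tolerates only a polylogarithmically small first stage. This is compatible with the theorems of CLLSSS, in which $\pi$ is fixed.

## 3. Efficient Estimation

### 3.1 Square-Root Algorithm

In the linear model, 2SLS can be reproduced exactly from running sums. It is still useful to know whether the failures above are inherent in averaged stochastic approximation, whose path supplies random scaling inference. They are not. Replace the inverse in (1) by an inverse square root and take $a=1/2$:
$$\beta_t=\beta_{t-1}-\frac{\gamma_0}{\sqrt t}\,(\Phi_{t-1}'W_{t-1}\Phi_{t-1})^{-1/2}\,\Phi_{t-1}'W_{t-1}z_t(x_t\beta_{t-1}-y_t). \tag{2}$$
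Inverse square roots are familiar from adaptive gradient methods (Duchi, Hazan and Singer, 2011). Here the square root keeps the gain bounded near $\Phi_t=0$. It also makes the cumulative contraction $\sum_{t\le n}\gamma_0r/\sqrt t$ proportional to $\mu_n$.

### 3.2 Asymptotic Efficiency

**Theorem 3.** *Let (A1)–(A3) hold, with any $d\geq1$ and any fixed $\gamma_0>0$. If $\pi_n$ is bounded and $\mu_n\to\infty$, then the average of the iterates (2) is equivalent to 2SLS.*

The algorithm needs no knowledge of $r$, and $\mu_n$ may diverge arbitrarily slowly.

## 4. Inference

The plug-in interval is $\bar\beta_n\pm1.96\,\hat\sigma_u(n\Phi_n'W_n\Phi_n)^{-1/2}$, where we grant a consistent estimator $\hat\sigma_u^2$ of $\mathbb Eu_t^2$. With $P_k=\sum_{t=1}^k(\beta_t-\beta_*)$, the random scaling statistic (Kiefer, Vogelsang and Bunzel, 2000; Lee, Liao, Seo and Shin, 2022) is
$$\mathcal T_n=P_n\Big/\Big\{\frac1n\sum_{k=1}^n\big(P_k-\tfrac knP_n\big)^2\Big\}^{1/2}.$$
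Its usual limit is $\mathcal T=\mathbb W(1)/\{\int_0^1(\mathbb W(s)-s\mathbb W(1))^2ds\}^{1/2}$, whose two-sided 5% critical value is $6.747$.

**Corollary 2.** *Under the conditions of Theorem 1, let $r^2=n^{-b}$ with $0<b<1$.*

*(a) If $b<a/(2-a)$, then the plug-in coverage tends to $0.95$ and $\mathcal T_n\overset{d}{\to}\mathcal T$.*

*(b) If $b>a/(2-a)$, then the plug-in coverage tends to zero.*

*(c) If $a/(2-a)<b<a$, then $|\mathcal T_n|\to\sqrt3$ in probability, so the coverage of the 95% random scaling interval tends to one.*

*For algorithm (2), the conclusions of (a) hold under the conditions of Theorem 3.*

## 5. Extensions

We have not treated several regressors, heteroskedasticity, the re-estimated weights of stochastic GMM, or random scaling for (1) when $b\ge a$. With $d_\beta$ regressors, the rank-deficient Jacobians have codimension $d-d_\beta+1$. We therefore conjecture that Theorem 2(a) extends to $d-d_\beta\le1$.

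Our results also hold $n_0$ and $\gamma_0$ fixed. The rule of thumb of CLLSSS, applied to a growing initialization sample, can make $\gamma_0$ shrink with $r$. That regime is not covered, and its thresholds may differ. For these reasons, the theorems suggest a mechanism for the Angrist–Krueger discrepancy but do not establish its cause.

## Appendix A

### A.1 Proofs

Rescale $y_t$ so that $\sigma=1$. Put $e_t=u_t-\theta v_t$, $\Delta_t=\beta_t-\beta_*$ and $X_t=\Delta_t-\theta$. By (A1), $\Phi_t\ne0$ a.s. Define
$$\eta_t=\gamma_{t+1}\|h_t\|,\qquad \epsilon_t=\frac{2h_t'\pi}{\gamma_{t+1}\|h_t\|^2},\qquad \bar\epsilon_t=\frac{2r^2}{\gamma_t},\qquad \phi_t=r+t^{-1/2}.$$
When $r\to0$, we have $N\to\infty$, $r^2\le CN^{-a}$, and $\bar\epsilon_t\le5$ for all $t\le N$ once $n$ is large.

For $r>0$ let $b_*=\pi/r^2$. If $r$ is bounded and $\mu_n\to\infty$, the sample first stage is $\pi+o_P(r)$, so
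$$\hat\beta_n-\beta_*=\frac1n\sum_{t=1}^nb_*'z_tu_t+o_P(s_n). \tag{3}$$
By Donsker's theorem, the partial sums of $b_*'z_tu_t/(ns_n)$ converge weakly to $\mathbb W$. Note that $ns_n\asymp\sqrt n/r$.

#### Proof of Theorem 1

Put $m=n\omega_n$. Parts 1–4 prove that
$$\frac1m\sum_{t=1}^N\Delta_t\overset{d}{\to}\mathcal C. \tag{4}$$

***Part 1.** Discarding the first iterates.*

Let $w_t=e^{-\lambda_n(t/n)^a}=N^{-(1-a)\bar\epsilon_t}$, so that $m=\int_0^nw_t\,dt$. For $t\le N$ we have $\bar\epsilon_t\le5(t/N)^a$, so $m\ge cN(\log N)^{-1/a}$. If $N<n$, then $\bar\epsilon_N\ge4$ and $\int_N^nw_t\,dt\le CN^{1-4(1-a)}$. Hence
$$cN/\log^2N\le m\le2N.$$

By Lemma 3, $\Delta_N=o_P(m)$, and $\sum_{t\le N^\nu}|\Delta_t|=o_P(m)$ for each fixed $\nu<1$. A diagonal argument gives integers $t_1=N^{1-o(1)}$, with $t_1\le N/\log^3N$, such that $\sum_{t\le t_1}|\Delta_t|=o_P(m)$. It therefore suffices to sum over $t_1\le t<N$. Over this range, $\sum w_t=m(1+o(1))$. All estimates in Parts 2–4 are uniform in $t\in[t_1,N]$.

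***Part 2.** Freezing the coefficients on blocks.*

Let $\rho=\frac14\min\{1-a,2a-1\}$ and $p=1-\rho/8$. Cut $[t_1,N]$ into blocks of length $\ell=\lceil N^{1-\rho}\rceil$, and let $\underline t$ be the first point of the block containing $t$. Let $\chi_t$ be the indicator of Lemma 3, multiplied by the indicator that
$$\|S_j-S_{\underline j}\|\le N^{\rho/8}(\sqrt\ell+\ell r)\quad\text{for all }t_1\le j\le t .$$
By the Doob and Rosenthal inequalities with sixteenth moments, this added condition fails with probability $O(N^{\rho}N^{-2\rho})$. So $\limsup_n\mathbb P(\chi_N=0)$ can be made arbitrarily small by the choice of $t_0$ and $B$ in Lemma 3.

Fix $s>0$. With $F_\epsilon$ from Lemma 4, define the following quantities, which are constant on each block except for $k_t$:
$$\hat\eta=\eta_{\underline t},\quad \hat\epsilon=\bar\epsilon_{\underline t},\quad \delta=\frac{s}{m\hat\eta^2},\quad \psi_t(x)=F_{\hat\epsilon}\big(2\delta(1-\mathrm ix)\big),\quad k_t=2\delta(1-\mathrm iX_t).$$
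On $\{\chi_t=1\}$, Lemma 2 gives $\|S_t\|\ge N^{-o(1)}(\sqrt N+Nr)$. The relative change of $S_t$ within a block is thus at most $N^{-3\rho/8+o(1)}$. With (12) and (13), this yields
$$|\eta_t^2/\hat\eta^2-1|+|\epsilon_t-\hat\epsilon|+r^2+\hat\eta\le CN^{-\rho/4},\qquad c/N\le\delta\le N^{-(1-a)+o(1)}. \tag{5}$$
The upper bound on $\delta$ uses $\phi_t^2\le N^{-a+o(1)}$, which implies $\hat\eta^2\ge N^{-a-o(1)}$. Since $|k_t|=2\delta\langle X_t\rangle$, Lemma 3 gives
$$\mathbb E\big[\chi_t|k_t|^{1/2}\big]\le N^{-(1-a)/2+o(1)}. \tag{6}$$

***Part 3.** The one-step identity.*

Write $k=2\delta(1-\mathrm ix)$ and $H=H_{\hat\epsilon}$. By Lemma 4(a) and $\langle x\rangle^2=(1-\mathrm ix)(1+\mathrm ix)$,
$$\tfrac12\langle x\rangle^2\psi_t''=-\delta(1+\mathrm ix)H(k),\qquad -\tfrac12\hat\epsilon\,\psi_t'+\mathrm i\delta\psi_t=\mathrm i\delta H(k).$$
Multiply the second equation by $x+\theta$ and add it to the first:
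$$\tfrac12\langle x\rangle^2\psi_t''-\tfrac12\hat\epsilon(x+\theta)\psi_t'+\mathrm i\delta(x+\theta)\psi_t=-\delta(1-\mathrm i\theta)H(k). \tag{7}$$

Let $Z_t=\exp\{\mathrm i(s/m)\sum_{j=t_1}^{t-1}\Delta_j\}$. Since $Z_{t+1}$ is $\mathcal F_t$-measurable and $s/m=\hat\eta^2\delta$,
$$\mathbb E_t[Z_{t+1}\psi_t(X_{t+1})]-Z_t\psi_t(X_t)=Z_{t+1}\big\{\mathbb E_t\psi_t(X_{t+1})-e^{-\mathrm i\hat\eta^2\delta\Delta_t}\psi_t(X_t)\big\}.$$
By Lemma 4(b), Lemma 1 applies to $\psi_t$ with $K=C\delta^p$. Linearizing the exponential costs at most $C\hat\eta^4|k_t|^2|F_{\hat\epsilon}(k_t)|\le C\hat\eta^4|k_t|^p$. By (5) and (7), on $\{\chi_t=1\}$ the last display equals
$$-\frac sm(1-\mathrm i\theta)Z_{t+1}H(k_t)+R_t,\qquad |R_t|\le CN^{-\rho/4}\hat\eta^2|k_t|^p. \tag{8}$$
Here $\hat\eta^2|k_t|^p=(s/m)\,\delta^{p-1}(2\langle X_t\rangle)^p$ and $\delta^{p-1}\le CN^{\rho/8}$. Lemma 3 therefore gives
$$\sum_t\mathbb E[\chi_t|R_t|]\le C(N/m)N^{-\rho/8}\log^{14}N\to0.$$

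***Part 4.** The Cauchy limit.*

We first show that
$$\sum_{t_1\le t<N}\mathbb E\big[\chi_t|H(k_t)-w_t|\big]=o(m). \tag{9}$$
Fix $\varepsilon\in(0,1)$. At most $m/\varepsilon$ indices have $w_t\ge\varepsilon$, and for these $\hat\epsilon=O(1/\log N)$. Outside an event of vanishing probability, $\chi_t=1$ implies $\langle X_t\rangle\le\log^{30}N$. Then $k_t\to0$, and Lemma 4(c) gives $H(k_t)=|k_t|^{\hat\epsilon}+o(1)$. There are two cases.

- If $\bar\epsilon_t\le\log^{-2}N$, then $w_t\to1$ and, by (5), $|k_t|^{\hat\epsilon}\to1$.
- Otherwise $r^2=\bar\epsilon_t\gamma_t/2=N^{-a+o(1)}$. By (12), $\hat\eta^2=N^{-a+o(1)}$, so $|k_t|=N^{-(1-a)+o(1)}$. Thus $|k_t|^{\hat\epsilon}=w_t+o(1)$.

By Lemma 4(c) and (6), $\chi_tH(k_t)$ is bounded in $L^2$ for these indices. They therefore contribute $o(m)$ to (9).

For the remaining indices, Lemma 4(c), Jensen's inequality and (6) give
$$\mathbb E[\chi_t|H(k_t)|]\le CN^{-(1-a)\hat\epsilon/40}\le Cw_t^{1/80}.$$
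For $\nu\in(0,1)$, a change of variable shows that $\int_0^nw_t^\nu\,dt\le\nu^{-1/a}m$. Hence these indices contribute at most $C\varepsilon^{1/160}m$. This proves (9).

Now let $f_t=\mathbb E[\chi_tZ_t\psi_t(X_t)]$. Since $|\psi_t|\le1$, replacing $\chi_t$ by $\chi_{t+1}$ at every step costs at most $\mathbb P(\chi_N=0)$ in total. Replacing $\psi_t$ by $\psi_{t+1}$ matters only at the $O(N^\rho)$ block boundaries. At each of them, both functions are within $N^{-(1-a)/2+o(1)}\langle x\rangle^{1/2}$ of one, so the total cost is $o(1)$. Finally,
$$|Z_{t+1}-Z_t|+|\psi_t(X_t)-1|\le C|k_t|^{1/2}\quad\text{on }\{\chi_t=1\}.$$
Combining these facts with (6), (8) and (9),
$$f_{t+1}=\Big\{1-\frac sm(1-\mathrm i\theta)w_t\Big\}f_t+\mathrm{err}_t,\qquad \sum_t|\mathrm{err}_t|\le\mathbb P(\chi_N=0)+o(1).$$
For large $n$ the factors have modulus at most one, and their product tends to $e^{-s(1-\mathrm i\theta)}$. Both $|f_{t_1}-1|$ and $|f_N-\mathbb EZ_N|$ are at most $\mathbb P(\chi_N=0)+o(1)$. Therefore $\mathbb EZ_N\to e^{\mathrm is\theta-s}$. Negative $s$ follows by conjugation, and (4) is proved.

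***Part 5.** The remaining iterates.*

If $M\ge n$, nothing remains. Otherwise, apply Lemma 5 with $g_t=\gamma_t$, $T=M$ and $B_n=N^{(1-a)/2}$. Its conditions hold by Lemma 3 and because $\gamma_M\mathbb E(b_*'z_tx_t)^2\le\frac12(1+Cr^2)$. Also, $B_n/\gamma_M=o(m)$.

In case (a), $M<n$ implies $M\asymp n$ and $\sqrt n/r\asymp n^{(1+a)/2}=o(m)$. Thus $\sum_{t>M}\Delta_t=o_P(m)$, and (4) gives the claim.

In case (b), $M/n\to0$, so
$$\sum_{t=M+1}^n\Delta_t=\sum_{t=M+1}^nb_*'z_tu_t+o_P(m+ns_n).$$
By (3), the sum on the right is $n(\hat\beta_n-\beta_*)+o_P(ns_n)$. It is independent of $\mathcal C_n:=m^{-1}\sum_{t\le M}\Delta_t$, and the result follows from (4). ∎

#### Proof of Corollary 1

We may pass to subsequences of type (a) or (b). By Theorem 1, consistency is equivalent to $\omega_n\to0$, that is, to $\lambda_n\to\infty$. Either $N=n$ or $\mu_n^2/(n\gamma_n)\ge2$, so $\log N$ may be replaced by $\log n$ in this condition.

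For (b), $\omega_n\asymp\min\{1,\lambda_n^{-1/a}\}$ gives
$$\frac{\omega_n}{s_n}\asymp\min\Big\{\mu_n,\ \Big(\frac{n^{1-a}}{\mu_n^{2-a}\log N}\Big)^{1/a}\Big\}. \tag{10}$$
Along type (a) this diverges, so equivalence fails. Along type (b), equivalence holds exactly when (10) tends to zero. If $r^2\le n^{-1/4}$, then $\log N\asymp\log n$. If $r^2>n^{-1/4}$, then (10) tends to zero with either logarithm, because $a/(2-a)>1/4$. ∎

#### Proof of Theorem 2

Conditioning on $z_t$ and the past, (A5) gives
$$\mathbb P(\|S_t\|\le\varepsilon)\le\mathbb P(\|z_t\|\le\sqrt\varepsilon)+\sqrt\varepsilon\le C\sqrt\varepsilon. \tag{11}$$
Also, $\sup_t(\|W_t\|+\|Q_t\|)$ is a.s. finite and does not depend on $n$. Parts 1–3 prove (a).

***Part 1.** The Jacobian comes close to zero.*

Let $q=(1-a)/2$, $\ell=\lceil\log^2n\rceil$, $L=\lceil\ell^{5/q}\rceil$ and $N'=\lfloor\min\{n/2,1/r\}\rfloor$. By assumption, $\log L/\log N'\to0$. Let $\tau$ be the first $t\ge L$ with $\|S_t\|\le t^q$. We claim that $\tau\le N'$ w.p.a.1.

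Put $S_t^0=\sum_{j\le t}z_jv_j$. Then $\max_{t\le N'}\|S_t-S_t^0\|\le r\sum_{j\le N'}\|z_j\|^2=O_P(1)$. A centered random walk with identity covariance and all moments can be coupled with a standard Brownian motion with error $o(t^q)$ a.s. (Einmahl, 1989). So it suffices that this Brownian motion visits the unit ball during $[L,N'-1]$ w.p.a.1.

At time $L$ its norm is at most $L$ w.p.a.1. From such a point, it reaches radius $N'^{1/3}$ before radius one with probability at most $3\log L/\log N'$ if $d=2$, and at most $L/N'^{1/3}$ if $d=1$. It reaches one of the two radii in time $O_P(N'^{2/3})$. This proves the claim.

***Part 2.** A window of expansion.*

Work on $\{\tau\le N'\}$, and put $k=\tau+\ell$ and $A_t=1-\gamma_th_{t-1}'z_tx_t$. The observations after a stopping time are again i.i.d. Since $\sum_{\tau<t\le k}\|z_tx_t\|=O_P(\ell)$, w.p.a.1 we have $\|S_t\|\le2\tau^q$ on $[\tau,k]$. Because $h_t'\Phi_t=1$, this gives $\eta_t\ge\gamma_{t+1}t/\|S_t\|\ge c\ell^5$ there.

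By (A5), w.p.a.1 both $|h_{t-1}'z_t|/\|h_{t-1}\|$ and $|x_t|$ exceed $\ell^{-2}$ for all $t\in(\tau,k]$. Hence $|A_t|\ge4$ and $\gamma_t|h_{t-1}'z_t|\ge1$ on this window.

Define $\Lambda_n=1$ and $\Lambda_t=1+A_{t+1}\Lambda_{t+1}$. The coefficient of $e_{\tau+1}$ in $\sum_{t\le n}\Delta_t$ is $\gamma_{\tau+1}h_\tau'z_{\tau+1}\Lambda_{\tau+1}$. So, given $\mathcal F_0$ and all $(z_t,v_t)$, this sum is normal, and w.p.a.1 its standard deviation is at least $|\Lambda_{\tau+1}|$. Moreover,
$$\Lambda_{\tau+1}=(\Lambda_k+\xi)\prod_{t=\tau+2}^kA_t,\qquad \xi=\sum_{j=\tau+2}^{k}\prod_{t=j}^kA_t^{-1},$$
where $\xi$ is $\mathcal F_k$-measurable and $|\xi|\le1/3$ w.p.a.1.

Part 3 shows that $|\Lambda_k+\xi|\ge n^{-C}$ w.p.a.1. The conditional standard deviation is then at least $4^{\ell-1}n^{-C}$, which exceeds every power of $n$. This proves (a).

***Part 3.** Later iterates do not cancel the expansion.*

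Choose, as a function of the instruments, a unit vector $\nu\in\mathbb R^{d+1}$ with $\sum_j\nu_jz_{k+j}=0$. Write $(v_{k+1},\dots,v_{k+d+1})=U\nu+v^\perp$ with $v^\perp\perp\nu$. Given $\mathcal F_k$, all instruments, $v^\perp$ and all later $v_t$, the variable $U$ is standard normal.

Varying $U$ changes no $W_t$, and no $S_t$ with $t\ge k+d+1$. It therefore leaves $\Lambda_{k+d+1}$ fixed. The multiplier $A_{k+1}$ is affine in $U$. For $1\le j\le d$, $A_{k+j+1}$ is a polynomial of degree at most two divided by $J_j(U)=S_{k+j}'W_{k+j}S_{k+j}$. With $J=J_1\cdots J_d$, it follows that
$$\mathcal P(U)=(\Lambda_k+\xi)J(U)$$
is a polynomial of degree at most five.

By (A1), (A5) and (11), the following hold w.p.a.1 at the realized data, for some $C$:

- $\|z_t\|$, $|x_t|$, $\|S_t\|^{\pm1}$, $\|h_t\|^{\pm1}$, $\|W_t\|$ and $\|Q_t\|$ are at most $n^C$ for all $t\le n$, and so is $|U|$.
- $|h_k'z_{k+1}|$ and $|\nu_1|$ are at least $n^{-C}$. Indeed, $\nu$ is the normalized vector of signed $d\times d$ minors of $(z_{k+1},\dots,z_{k+d+1})$.
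- If $d=2$, the distance from $S_{k+2}$ to the line $\mathbb Rz_{k+3}$ is at least $n^{-C}$.

Let $U_0$ be the root of $A_{k+1}$. The slope of $A_{k+1}$ is $-\gamma_{k+1}h_k'z_{k+1}\nu_1$, so $|U_0|\le n^C$. At $U_0$ we have $h_k'S_{k+1}=n_0+k+1/\gamma_{k+1}\ge1$, so $J_1(U_0)\ge n^{-C}$. If $d=2$, then $S_{k+2}=S_{k+3}-z_{k+3}x_{k+3}$ moves parallel to $z_{k+3}$ as $U$ varies, so $J_2(U_0)\ge n^{-C}$ as well.

Since $\Lambda_k=1$ at $U_0$, we get $|\mathcal P(U_0)|\ge\frac23J(U_0)\ge n^{-C}$. Hence the largest absolute coefficient $\|\mathcal P\|$ is at least $n^{-C}$.

Every polynomial of degree at most five satisfies $\mathbb P(|\mathcal P(U)|<\varepsilon\|\mathcal P\|)\le C\varepsilon^{1/5}$ for standard normal $U$ (Carbery and Wright, 2001). Apply this conditionally with $\varepsilon=1/n$. Since $J(U)\le n^C$, we conclude that $|\Lambda_k+\xi|\ge n^{-C}$ w.p.a.1.

***Part 4.** Proof of (b).*

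Here $M\to\infty$ and $M\log M=o(\log n)$. By (11), w.p.a.1 we have $1+|\Delta_t|\le M^C(1+|\Delta_{t-1}|)$ for all $t\le M$. Thus $\max_{t\le M}|\Delta_t|\le n^{1/4}$ w.p.a.1, and the first $M$ iterates contribute $o_P(\sqrt n/r)$. Lemma 5 with $g_t=\gamma_t$, $T=M$ and $B_n=n^{1/4}$, together with (3), completes the proof. ∎

#### Proof of Theorem 3

Let $T=\lceil r^{-2}\log\mu_n\rceil$, so that $T\to\infty$ and $T/n\to0$. Let $\chi_t$ indicate that $|\Delta_{t_0}|\le B$ and that $\|Q_j-I\|\le1/2$ for $t_0\le j\le t$. The gain vector $\zeta_t$ of (2), in the notation of Lemma 1, has norm at most $\gamma_0\|W_t\|^{1/2}$. So $\Delta_{t_0}=O_P(1)$, and $\mathbb P(\chi_T=0)$ is small for large $t_0$ and $B$.

On $\{\chi_t=1\}$ we have $c/t\le\|\zeta_t\|^2\le C/t$. For $V=\langle\cdot\rangle^{1/2}$ and large $t_0$, Lemma 1 and (14) give
$$\mathbb E_tV(X_{t+1})\le(1-c/t+Crt^{-1/2})V(X_t)+C/t .$$
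Let $\Pi_t=\prod_{t_0\le j<t}(1+Crj^{-1/2})$, so that $\Pi_T\le e^{C\sqrt{\log\mu_n}}=\mu_n^{o(1)}$. Then $Y_t=\chi_tV(X_t)/\Pi_t$ satisfies $\mathbb E_tY_{t+1}\le(1-c/t)Y_t+C/t$, and so $\mathbb EY_t\le C$.

On an interval $[j,2j]$, the process $Y_t+C(2j-t)/j$ is a nonnegative supermartingale. Hence $\mathbb P(\max_{[j,2j]}Y_t>y)\le C/y$ and $\mathbb E\max_{[j,2j]}Y_t^{1/2}\le C$. Summing over dyadic intervals gives $\mathbb E(\sum_{t_0\le t\le T}Y_t^2)^{1/4}\le CT^{1/4}$. Since $\sqrt n/r=\mu_n/r^2$,
$$\sum_{t\le T}|\Delta_t|=O_P(T\Pi_T^2)=o_P(\sqrt n/r),\qquad \Delta_T=O_P(\Pi_T^2).$$

Now apply Lemma 5 with $g_t=\gamma_0rt^{-1/2}$ and $B_n=\mu_n^{1/2}$. We have $g_T\asymp r^2/\sqrt{\log\mu_n}$, $Tg_T\to\infty$, $ng_n=\gamma_0\mu_n$ and $B_n/g_T=o(\mu_n/r^2)$. The remainder is $o_P(\sqrt n/r)$, and (3) finishes the proof. ∎

#### Proof of Corollary 2

(a) We have $M\asymp n^{b/a}$ and $b/a<(1+b)/2$. By Lemma 3, $\sum_{t\le M}|\Delta_t|=o_P(ns_n)$. By Lemma 5, $P_k-\sum_{t\le k}b_*'z_tu_t$ is $o_P(ns_n)$, both at $k=n$ and in root mean square over $k$. The claims follow from the continuous mapping theorem and $\Phi_n'W_n\Phi_n/r^2\to1$ in probability. The proof of Theorem 3 supplies the same bounds for (2).

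(b) By (10), the length of the interval is $O_P(s_n)=o_P(\omega_n)$. By Theorem 1, $(\bar\beta_n-\beta_*)/\omega_n\overset{d}{\to}\mathcal C$, which has no atom at zero.

(c) For small $\varepsilon>0$, Lemma 3 gives $n^{-1}\sum_{k\le M}(P_k-P_M)^2=O_P(M^{3+\varepsilon}/n)=o_P(m^2)$. By Lemma 5 and $ns_n=o(m)$, the terms with $k>M$ also contribute $o_P(m^2)$, and $P_n-P_M=o_P(m)$. Since $P_M/m\overset{d}{\to}\mathcal C$, we obtain $\mathcal T_n^2\to1/\int_0^1(1-s)^2ds=3$ in probability. ∎

### A.2 Auxiliary Lemmas

Throughout, (A1)–(A3) hold and $r$ is bounded. Lemmas 2 and 3 also use (A4).

**Lemma 1.** *Let $\Delta_{t+1}=\Delta_t-\zeta_t'z_{t+1}(x_{t+1}\Delta_t-u_{t+1})$, with $\zeta_t$ being $\mathcal F_t$-measurable. Let $p\in(0,1)$, and suppose that $\langle x\rangle^j|f^{(j)}(x)|\le K\langle x\rangle^p$ for $j=1,2,3$. Then, for some $\kappa_t\in[0,Cr^2]$,*
$$\mathbb E_tf(X_{t+1})-f(X_t)=-\zeta_t'\pi\,\Delta_tf'(X_t)+\tfrac12(1+\kappa_t)\|\zeta_t\|^2\langle X_t\rangle^2f''(X_t)+O\big(K\|\zeta_t\|^3\langle X_t\rangle^p\big).$$
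*For algorithm (1), $\|\zeta_t\|=\eta_t$ and $\zeta_t'\pi=\frac12\epsilon_t\eta_t^2$.*

*Proof.* The increment is $D=-\zeta_t'z_{t+1}(z_{t+1}'\pi\,\Delta_t+v_{t+1}X_t-e_{t+1})$. By (A2),
$$\mathbb E_tD=-\zeta_t'\pi\Delta_t,\qquad \mathbb E_tD^2=(1+\kappa_t)\|\zeta_t\|^2\langle X_t\rangle^2,\qquad \mathbb E_t|D|^3\le C\|\zeta_t\|^3\langle X_t\rangle^3.$$
It remains to bound the second-order Taylor remainder by $CK\langle X_t\rangle^{p-3}|D|^3$. For $|D|\le\langle X_t\rangle/2$, use the bound on $f'''$. Otherwise, bound each term separately, using $|f(X_t+D)-f(X_t)|\le CK|D|^p$. ∎

**Lemma 2.** *Let $d\ge3$, and let $\mathcal G_t$ be the event*
$$\max\{\|Q_t-I\|,\|\Phi_t-\pi\|\}\le t^{-1/2}\log t,\qquad \|\Phi_t\|\ge t^{-1/2}\log^{-5}t .$$
*Then $\mathbb P(\bigcap_{t\ge t_0}\mathcal G_t)\to1$ as $t_0\to\infty$, uniformly in $r\le1$. On $\mathcal G_t$, for large $t\le N$,*
$$\frac{\phi_t}{3\log^6t}\le\|\Phi_t\|\le\phi_t\log t,\qquad \eta_t=\frac{\gamma_{t+1}}{\|\Phi_t\|}\big(1+O(t^{-1/2}\log t)\big), \tag{12}$$
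$$\eta_t\le Ct^{1/2-a}\log^6t,\qquad |\epsilon_t-\bar\epsilon_t|\le Ct^{-(1-a)/2}\log t. \tag{13}$$

*Proof.* The upper bounds in $\mathcal G_t$ follow from the law of the iterated logarithm for $\sum z_jv_j$ and $\sum(z_jz_j'-I)$, neither of which involves $\pi$. On $[T,2T]$ they imply the lower bound unless $r\le2T^{-1/2}\log T$.

In that case, put $R=\sqrt T\log^{-4}T$ and cut $[T,2T]$ into $O(\log^{10}T)$ cells of length $\lceil T\log^{-10}T\rceil$. The drift of $S_t$ over a cell is at most $R$. By the Doob and Rosenthal inequalities, its centered oscillation over a cell exceeds $R$ with probability $O(\log^{-12}T)$.

We have $\operatorname{var}(z_tx_t)\ge I$, and third moments are bounded. The multivariate Berry–Esseen theorem, whose error is $O(T^{-1/2})$ uniformly over convex sets (Bentkus, 2003), gives at each cell endpoint
$$\mathbb P(\|S_t\|\le3R)\le C(R/\sqrt T)^3+CT^{-1/2}=O(\log^{-12}T).$$
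So $\min_{[T,2T]}\|S_t\|\le R$ has probability $O(\log^{-2}T)$, which is summable over dyadic $T$.

For (12), consider separately $r\ge2t^{-1/2}\log t$ and its complement. The first bound in (13) follows from (12). For the second, use $h_t/\|h_t\|^2=\pi+O(t^{-1/2}\log t)$ and $r\le Ct^{-a/2}$. ∎

**Lemma 3.** *Under the conditions of Theorem 1, fix $p\in(0,1)$. Let $\chi_t$ indicate that $|\Delta_{t_0}|\le B$ and that $\mathcal G_j$ holds for $t_0\le j\le t$. Then $t_0$ and $B$ can be chosen so that $\limsup_n\mathbb P(\chi_N=0)$ is arbitrarily small and*
$$\max_{t_0\le t\le N}\mathbb E[\chi_t\langle X_t\rangle^p]\le C\log^{14}N .$$
*Consequently, $\Delta_N=O_P(N^\varepsilon)$ and $\sum_{t\le N^\nu}|\Delta_t|=O_P(N^{\nu+\varepsilon})$ for all $\varepsilon>0$ and $\nu\in(0,1]$.*

*Proof.* For fixed $t$, $h_t$ has an a.s. finite limit as $\pi_n\to0$, because $\sum_{j\le t}z_jv_j\ne0$ a.s. Thus $\Delta_{t_0}=O_P(1)$, and Lemma 2 controls $\mathbb P(\chi_N=0)$.

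For $V=\langle\cdot\rangle^p$, direct calculation gives
$$\langle x\rangle^2V''(x)\le1-p(1-p)V(x),\qquad -(x+\theta)V'(x)\le|\theta|. \tag{14}$$
Take $t_0$ large. On $\{\chi_t=1\}$, Lemma 1, (13), (14) and $0\le\bar\epsilon_t\le5$ yield
$$\mathbb E_tV(X_{t+1})\le(1-c\eta_t^2)V(X_t)+C\eta_t^2.$$
Put $\bar\eta_t=\gamma_t/\phi_t$ and $\bar V_t=\mathbb E[\chi_tV(X_t)]$. By (12),
$$\bar V_{t+1}\le(1-c\bar\eta_t^2\log^{-2}N)\bar V_t+C\bar\eta_t^2\log^{12}N,$$
and the bound follows by induction. For the last assertions, use Markov's inequality and $(\sum|\Delta_t|)^p\le\sum|\Delta_t|^p$, with $p$ close to one. ∎

The next function is the Laplace transform of the inverse gamma law that appears in Dufresne's (1990) perpetuity identity.

**Lemma 4.** *For $\operatorname{Re}k>0$ and $\epsilon>-1$, let*
$$F_\epsilon(k)=\frac1{\Gamma(1+\epsilon)}\int_0^\infty e^{-w-k/w}w^\epsilon\,dw,\qquad H_\epsilon(k)=kF_\epsilon''(k).$$
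*Then $|F_\epsilon|\le1$, and the following hold uniformly in $\epsilon\in[0,5]$.*

*(a) $H_\epsilon=F_\epsilon+\epsilon F_\epsilon'$.*

*(b) For $p\in(0,1)$, $\ |F_\epsilon(k)-1|+|k|^2|F_\epsilon(k)|+\sum_{j=1}^3|k|^j|F_\epsilon^{(j)}(k)|\le C_p|k|^p$.*

*(c) $|H_\epsilon(k)|\le C|k|^{\epsilon'}$ for some $\epsilon'\in[\epsilon/20,1/2]$ depending only on $\epsilon$. Also, $H_\epsilon(k)/|k|^\epsilon\to1$ as $(\epsilon,k)\to0$.*

*Proof.* For (a), integrate the derivative of $w^\epsilon e^{-w-k/w}$ over $(0,\infty)$.

For real $k$, the substitution $w=\sqrt k\,y$ gives
$$\Gamma(1+\epsilon)F_\epsilon^{(j)}(k)=(-1)^jk^{(1+\epsilon-j)/2}\int_0^\infty e^{-\sqrt k(y+1/y)}y^{\epsilon-j}dy .$$
This extends analytically to $\operatorname{Re}k>0$, where $\operatorname{Re}\sqrt k\ge|k|^{1/2}/2$. For real $q\le j$, we have $e^{-|k|/(2w)}\le C(w/|k|)^{j-q}$. Therefore
$$|k|^j|F_\epsilon^{(j)}(k)|\le C|k|^j\int_0^\infty e^{-(w+|k|/w)/2}w^{\epsilon-j}dw\le C|k|^q\int_0^\infty e^{-w/2}w^{\epsilon-q}dw. \tag{15}$$
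Take $q=p$ for $j=1,2,3$ and $q=p-2$ for $j=0$. Integrating the bound on $F_\epsilon'$ from $F_\epsilon(0)=1$ completes (b).

For $\epsilon>1/2$, (15) with $j=2$ and $q=5/4$ gives the bound in (c) with $\epsilon'=1/4$. For $\epsilon\le1/2$, the substitution $w\mapsto k/w$ and analytic continuation give
$$H_\epsilon(k)=\frac{\Gamma(1-\epsilon)}{\Gamma(1+\epsilon)}\,k^\epsilon F_{-\epsilon}(k).$$
This gives the bound with $\epsilon'=\epsilon$, and also the limit. ∎

The last lemma follows the averaging argument of Polyak and Juditsky (1992), with the dependence on $r$ made explicit.

**Lemma 5.** *Let $r>0$ and $g_t=g\,t^{-\alpha}$, where $\alpha\in[1/2,1)$ is fixed and $g$ may depend on $n$. Let*
$$\Delta_t=\Delta_{t-1}-g_tb_{t-1}'z_t(x_t\Delta_{t-1}-u_t),\qquad b_t=h_t\ \text{ or }\ b_t=r^{-1}(\Phi_t'W_t\Phi_t)^{1/2}h_t .$$
*Suppose that $T\le n$, $Tg_T\to\infty$, $g_T\mathbb E(b_*'z_tx_t)^2\le2/3$, and $|\Delta_T|\le B_n$ w.p.a.1. Then $\mathcal R_k=\sum_{t=T+1}^k(\Delta_t-b_*'z_tu_t)$ satisfies*
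$$|\mathcal R_n|+\Big(\frac1n\sum_{k=T}^n\mathcal R_k^2\Big)^{1/2}=O_P\Big(\frac{B_n}{g_T}+\frac{\sqrt n}r\big\{(ng_n)^{-1/2}+(T/n)^{\alpha/2}\big\}\Big).$$

*Proof.* Since $\mathbb E(b_*'z_tx_t)^2\ge\max\{1,r^{-2}\}$, we have $g_T\le\min\{1,r^2\}$ and $Tr^2\to\infty$. Let $\varrho_t=\|\Phi_t-\pi\|/r+\|Q_t-I\|$. Then $\mathbb E\varrho_t^2\le C/(tr^2)$, and $\sup_{t\ge T}\varrho_t=o_P(1)$ by the Hájek–Rényi inequality.

For a small constant $c_0$, let $\chi_t$ indicate that $|\Delta_T|\le B_n$ and that $\varrho_j\le c_0$ for $T\le j\le t$. Then $\chi_n=1$ w.p.a.1, and $r\|b_t-b_*\|\le C\varrho_t$ on $\{\chi_t=1\}$. Since $b_*'\pi=1$, on $\{\chi_{t-1}=1\}$ we get
$$\mathbb E_{t-1}\Delta_t^2\le\big\{1-2g_tb_{t-1}'\pi+2g_t^2\mathbb E_{t-1}(b_{t-1}'z_tx_t)^2\big\}\Delta_{t-1}^2+\frac{Cg_t^2}{r^2}\le\Big(1-\frac{g_t}2\Big)\Delta_{t-1}^2+\frac{Cg_t^2}{r^2}.$$
Let $p_t=\prod_{T<j\le t}(1-g_j/4)$. For large $n$ and all $t>T$, we have $g_{t-1}/g_t\le1+g_t/4$ and $1/g_t-1/g_{t-1}\le1/(tg_t)\le1/8$. The second inequality gives $p_{t-1}/g_{t-1}-p_t/g_t\ge p_{t-1}/8$. Induction and telescoping then yield
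$$(\mathbb E[\chi_t\Delta_t^2])^{1/2}\le B_np_t+Cg_t^{1/2}/r,\qquad \sum_{t\ge T}p_t\le8/g_T,\qquad p_t/g_t\le1/g_T. \tag{16}$$

Rearranging the recursion,
$$\Delta_{t-1}-b_*'z_tu_t=\frac{\Delta_{t-1}-\Delta_t}{g_t}+(1-b_{t-1}'\pi)\Delta_{t-1}-b_{t-1}'(z_tx_t-\pi)\Delta_{t-1}+(b_{t-1}-b_*)'z_tu_t .$$
Sum over $T<t\le k$. On $\{\chi_n=1\}$ we may insert the indicators $\chi_t$ and use (16). Uniformly in $k$:

- After summation by parts, the first term has $L^2$ norm at most $C(B_n/g_T+r^{-1}g_n^{-1/2})$. So does the index shift $\Delta_k-\Delta_T$.
- The second term is dominated by $C\sum_{T\le t<n}\chi_t\varrho_t|\Delta_t|$. By the Cauchy–Schwarz inequality, its mean is at most $C\{B_n/g_T+r^{-2}(ng_n)^{1/2}\}$.
- The last two terms are martingales. Their variances are at most $Cr^{-2}\sum_t(B_n^2p_t^2+g_t/r^2)$ and $Cr^{-4}\sum_t1/t$. Since $g_T\le r^2$ and $1/t\le g_t$, both are at most $C(B_n^2/g_T^2+r^{-4}ng_n)$.

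Finally, $r^{-1}g_n^{-1/2}=(\sqrt n/r)(ng_n)^{-1/2}$ and $r^{-2}(ng_n)^{1/2}\le(\sqrt n/r)(T/n)^{\alpha/2}$. ∎
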